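# Finite Sample Projection Estimators for Canonical Generalized Linear Models With Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study generalized linear models with canonical link and unrestricted natural parameter, when $m$ of the $n$ observations are replaced by arbitrary ones. We define projection estimators based on likelihood ratios censored at a level $c\le1$. With probability $1-\delta$, their error in a censored divergence summed over the design points is at most $C\{p+\log(1/\delta)+cm\}$, where $p$ is the number of regressors. The constant $C$ is the same for all families, designs and coefficients, and there is no logarithmic factor. The proof rests on a new entropy bound for truncated linear functions.

When $p\le\log(1/\delta)\le m$, a suitable $c$ gives, in every metric and at every parameter value, at most twice the minimax error of the hardest two-point subproblem in which $m$ and $\log(1/\delta)$ are multiplied by an absolute constant. Without outliers, the minimax summed squared Hellinger error has order $p$ for every design of full rank. Not knowing $m$ costs an additive iterated logarithm, which cannot be avoided in general. For logistic and Poisson regression with normal regressors and $m\ge p\ge3$, we obtain matching upper and lower bounds for the direction of the slope, uniformly in the intercept and the signal strength, in the range where the attainable error is small.

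KEY WORDS: contamination, local entropy, logistic regression, minimax error, Poisson regression.

## 1. INTRODUCTION

Suppose that independent responses $y_1,\dots,y_n$ are observed at fixed points $\mathbf x_1,\dots,\mathbf x_n\in R^p$, with

$$y_i\sim F_{\beta_0'\mathbf x_i}.\tag{1}$$

Here $F_t$ has density

$$f(y,t)=\exp\{ty-\Lambda(t)\}\tag{2}$$

with respect to a nondegenerate measure $\nu$, and we assume throughout that $\Lambda$ is finite on $R$. This is the generalized linear model (GLM) with canonical link. It includes logistic regression, Poisson regression and normal regression with known variance.

An *$m$-contamination* replaces at most $m$ of the pairs $(y_i,\mathbf x_i)$ by arbitrary pairs. The choice may be random and may depend on the whole sample. We write $\varepsilon=m/n$.

Bergesio and Yohai (2011), extending Maronna and Yohai (1993), built robust estimators of $\beta_0$ from robust estimators for an auxiliary model with one coefficient and an offset. For small $\varepsilon$, they bounded the maximum asymptotic bias of these projection estimators by about twice that of the auxiliary estimator. They also proved consistency of order $n^{1/2}$ for fixed $p$ and $\beta_0$.

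Their results suggest that a GLM can be fitted almost as well as its hardest one-parameter submodel. However, they treat outliers and sampling error separately, and they do not say which auxiliary estimator is best. Both matters become important when the information is spread unevenly over the sample, as with large Poisson means, rare events or heavy-tailed regressors.

Several finite sample theories are available.

- The $\rho$-estimators of Baraud, Birgé and Sart (2017) were developed for exponential families by Baraud and Chen (2024). For a fixed design, their summed squared Hellinger error is bounded by a multiple of $p\{1+\log_+(n/p)\}+\log(1/\delta)+m$. In regular problems this guarantees a bias of order $\sqrt\varepsilon$.
- Estimators based on total variation (Yatracos 1985; Chen, Gao and Ren 2016; Baraud 2021) have bias of order $\varepsilon$. Their general bounds do not capture the information carried by a few very informative observations.
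- Prasad, Suggala, Balakrishnan and Ravikumar (2020) and Awasthi, Das, Kong and Sen (2022) give computable estimators under conditions on the regressors and the size of $\beta_0$.
- For normal regressors without outliers, the role of the signal strength has been studied by Hsu and Mazumdar (2024), Chardon, Lerasle and Mourtada (2024) and Lerasle and Roche (2026).

We prove one inequality that contains both the Hellinger and the total variation bound, has no factor $\log(n/p)$, and holds for every design and every $\beta_0$. Such a factor is unavoidable for general Vapnik–Chervonenkis (VC) classes (Massart and Nédélec 2006), so its removal has to use the linear structure of the model. The inequality yields a finite sample form of the principle of Bergesio and Yohai, in which the comparison is with the best possible auxiliary estimator.

In Section 2 we define the estimators. In Section 3 we state the entropy bound, and in Section 4 the error bound. In Section 5 we give lower bounds. In Section 6 we treat an unknown number of outliers. In Section 7 we study logistic and Poisson regression with normal regressors. Section 8 contains conclusions and Section 9 the proofs. The letter $C$ denotes absolute constants that may change from line to line.

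## 2. CENSORED PROJECTION ESTIMATES

In the auxiliary model we observe $(y,w,z)$ with $y\sim F_{z+\alpha w}$. The log-likelihood ratio of $\alpha=1$ to $\alpha=0$ is

$$\ell(y,w,z)=wy-\Lambda(z+w)+\Lambda(z).$$

For $0<c\le1$ put

$$\phi_c=\operatorname{sign}(\ell)\min(|\ell|,c),\qquad \psi_c(y,w,z)=\phi_c(y,w,z)-\tfrac12\{E_z\phi_c+E_{z+w}\phi_c\},$$

where $E_t$ integrates $y$ with respect to $F_t$. The censoring is that of Huber (1965).

Given the observed, possibly contaminated, sample $(\tilde y_i,\tilde{\mathbf x}_i)$, define

$$T_c(\beta,\lambda)=\sum_{i=1}^n\psi_c(\tilde y_i,\lambda'\tilde{\mathbf x}_i,\beta'\tilde{\mathbf x}_i),\qquad A_c(\beta)=\sup_{\lambda\in R^p}T_c(\beta,\lambda).$$

Thus $A_c(\beta)$ is the strongest evidence in favor of a correction of $\beta$. We have $|\psi_c|\le2c$ and

$$T_c(\beta+\lambda,-\lambda)=-T_c(\beta,\lambda).\tag{3}$$

A *censored projection estimator* (CP-estimator) is any $\hat\beta$ with $A_c(\hat\beta)\le\inf A_c+1$. The set of these estimators is affine equivariant.

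Bergesio and Yohai measure a correction by its estimated size, whereas we measure it by a test statistic. Minimizing a supremum of test statistics follows Birgé (2006) and Baraud et al. (2017), and the midpoint centering is used by Baraud (2021).

The error will be measured by

$$J_c(z,z+w)=E_{z+w}\phi_c-E_z\phi_c=\int\min(c,|\ell|)\,|f(y,z+w)-f(y,z)|\,d\nu$$

and by its sum over the uncontaminated design,

$$\mathcal J_c(\beta_0,\beta)=\sum_{i=1}^nJ_c(\beta_0'\mathbf x_i,\beta'\mathbf x_i).$$

Without censoring, $J_c$ would be the symmetrized Kullback–Leibler divergence. Write $h^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$ and $\zeta_c(s)=\min(s^2,c|s|,c)$.

**Lemma 1.** *Let $J_c=J_c(z,z+w)$, and let $y,y^*$ be independent with distribution $F_z$. Then*

*(a) $J_{\bar c}\le\max(1,\bar c/c)J_c$ for $0<\bar c\le1$;*

*(b) $h^2(F_z,F_{z+w})\le J_1$ and $\|F_z-F_{z+w}\|_1\le J_c/c+\sqrt{2J_c}$;*

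*(c) $E_z\phi_c^2\le2J_c$ and $E\,\zeta_c(w(y-y^*))\le16J_c$.*

## 3. AN ENTROPY BOUND FOR TRUNCATED PROJECTIONS

Let $\kappa(s)=|s|/\sqrt{1+s^2}$, so that $\kappa(s)\le\min(1,|s|)\le\sqrt2\,\kappa(s)$. Given any $\mathbf z_1,\dots,\mathbf z_n\in R^p$, put

$$\kappa_u=(\kappa(u'\mathbf z_1),\dots,\kappa(u'\mathbf z_n)),\qquad u\in R^p.$$

The Euclidean norm is denoted by $\|\cdot\|$.

**Theorem 1.** *Let $r>0$ and $0<\rho\le1$. Any subset of $\{\kappa_u:\|\kappa_u\|\le r\}$ whose points are at mutual distances at least $\rho r$ has at most $(7/\rho)^{4p}$ elements.*

**Remark.** The usual VC bound is $\{C\sqrt n/(\rho r)\}^{Cp}$, and it is the source of the factor $\log(n/p)$. Theorem 1 fails if $\kappa$ is replaced by $\min(1,\max(s,0))$. Indeed, for $\mathbf z_i=(1,i,\dots,i^{p-1})'$ that class contains the indicator of every set of $\lfloor(p-1)/2\rfloor$ indices.

## 4. A BOUND FOR THE ERROR OF CP-ESTIMATES

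For $0<\delta<1$ we write

$$D=p+\log(1/\delta).$$

The main theorem also allows the model to be wrong before the outliers are introduced.

**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let the $y_i$ be independent with arbitrary distributions $G_i$. Fix $\beta_0\in R^p$ and $0<c\le1$, and put $H=\sum_ih^2(G_i,F_{\beta_0'\mathbf x_i})$. With probability at least $1-\delta$, for all $m$, all $m$-contaminations and all $\beta$,*

$$A_c(\beta_0)\le C_0(D+cm+H),\qquad A_c(\beta)\ge\tfrac14\mathcal J_c(\beta_0,\beta)-C_0(D+cm+H).\tag{4}$$

*On this event every CP-estimator satisfies*

$$\mathcal J_c(\beta_0,\hat\beta)\le12C_0(D+cm+H).\tag{5}$$

From now on we assume (1), so that $H=0$. The choice $c=D/\max(m,D)$ gives

$$\mathcal J_c(\beta_0,\hat\beta)\le24C_0D.\tag{6}$$

Lemma 1 and the Cauchy–Schwarz inequality then give the following.

**Corollary 1.** *With this choice of $c$, with probability at least $1-\delta$,*

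$$\sum_ih^2(F_{\beta_0'\mathbf x_i},F_{\hat\beta'\mathbf x_i})\le C(D+m),\qquad \frac1n\sum_i\|F_{\beta_0'\mathbf x_i}-F_{\hat\beta'\mathbf x_i}\|_1\le C\Big(\sqrt{D/n}+\varepsilon\Big).$$

**Remark.** By (4), $\{\beta:A_c(\beta)\le C_0(D+cm)\}$ is a confidence region of level $1-\delta$ under every $m$-contamination. On the same event, all of its points satisfy (5).

**Remark.** Suppose that, for every unit vector $u$, at least $\gamma n$ design points have $|u'\mathbf x_i|\ge1$ and $|\beta_0'\mathbf x_i|\le L$. Lemma 1(c) bounds $\mathcal J_c(\beta_0,\beta)$ below by a multiple of $n\zeta_c(\|\beta-\beta_0\|)$. Hence, when $\max(m,D)/n$ is small enough, (6) gives

$$\|\hat\beta-\beta_0\|\le C'\big(\sqrt{D/n}+\varepsilon\big).$$

The constants depend only on $\gamma$, $L$ and the family. This is the dimension-free bias of projection estimators, now in finite samples and without moment conditions.

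## 5. LOWER BOUNDS

The divergence $\mathcal J_c$ also limits what any procedure can do. The construction in the next theorem is a variant of the least favorable pairs of Huber (1965). See Vallinayagam, Pensia and Jog (2026) for the sample complexity of robust tests between two distributions.

**Theorem 3.** *Let $m>0$ and $\mathcal J_c(\beta_0,\beta_1)\le a\le cm/4$. Suppose that, under $\beta_1$, the observed sample belongs to a set $E$ with probability at least $3/4$ for every $m$-contamination. Then, under $\beta_0$, the uncontaminated sample belongs to $E$ with probability at least $e^{-15a}/4$. The same holds for i.i.d. random regressors if $\mathcal J_c$ is replaced by its expectation.*

Let $d$ be any pseudometric on $R^p$, for example the absolute error of one coefficient. Given $\beta_1$, consider the infimum of the $r$ for which some estimator satisfies

$$P_\beta\{d(\tilde\beta,\beta)>r\}\le\delta$$

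for both $\beta=\beta_0$ and $\beta=\beta_1$ and for every $m$-contamination. Let $R_d(\beta_0;m,\delta)$ be the supremum of this quantity over $\beta_1$.

The competing estimator may know the uncontaminated design and the two candidates. In particular, $R_d$ does not exceed the minimax error of the hardest auxiliary model through $\beta_0$.

**Theorem 4.** *There is an absolute constant $K$ such that, with $c=D/\max(m,D)$ and with probability at least $1-\delta$, every CP-estimator computed from an $m$-contaminated sample satisfies*

$$d(\hat\beta,\beta_0)\le2R_d\big(\beta_0;K\max(m,D),e^{-KD}\big)$$

*simultaneously for all $d$. In particular, if $p\le\log(1/\delta)\le m$, then*

$$d(\hat\beta,\beta_0)\le2R_d(\beta_0;2Km,\delta^{2K}).$$

The term $p$ in Theorem 2 is necessary for every design of full rank, even at a fixed confidence level.

**Theorem 5.** *For each family (2) there is $\gamma_F>0$ with the following property. If the $\mathbf x_i$ span $R^p$, then for every estimator $\tilde\beta$ there is a $\beta_0$ at which, without outliers,*

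$$P\Big\{\sum_ih^2(F_{\beta_0'\mathbf x_i},F_{\tilde\beta'\mathbf x_i})\ge\gamma_Fp\Big\}>\tfrac14.$$

Together with Corollary 1, this shows that the minimax summed squared Hellinger error has order $p$ for all these designs.

## 6. AN UNKNOWN NUMBER OF OUTLIERS

We use the method of Lepski (1990). For $j=0,1,\dots$ put

$$c_j=2^{-j},\qquad D_j=D+2\log(j+2),\qquad \mathcal C_j=\{\beta:A_{c_j}(\beta)\le2C_0D_j\}.$$

Since $A_c\le2cn$, we have $\mathcal C_j=R^p$ for large $j$. Take the smallest $k$ for which $\bigcap_{j\ge k}\mathcal C_j$ is nonempty, and let $\hat\beta^A$ be any point of this intersection.

**Theorem 6.** *(a) With probability at least $1-\delta$, for all $m$, all $m$-contaminations and all $0<c\le1$,*

$$\mathcal J_c(\beta_0,\hat\beta^A)\le C\{D+\log\log(m+3)+cm\}.$$

*(b) Consider normal regression with unit variance, $p=1$ and $x_i=i^{-2/3}$. Let $B,L\ge1$. Suppose that, for every $\beta_0$, every $m$ and every $m$-contamination, an estimator satisfies with probability at least $3/4$*

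$$\mathcal J_c(\beta_0,\tilde\beta)\le B+Lcm\quad\text{for all }0<c\le1.$$

*Then $B\ge\gamma_L\log\log n$ for $n\ge n_L$, where $\gamma_L>0$ and $n_L$ depend only on $L$.*

## 7. LOGISTIC AND POISSON REGRESSION WITH NORMAL REGRESSORS

Let $\mathbf x_i=(1,\mathbf x_i^*)$, where the $\mathbf x_i^*$ are i.i.d. $N_{p-1}(\mathbf 0,\mathbf I)$. By equivariance, other nonsingular normal distributions reduce to this one and need not be known.

Write $\beta_0=(\alpha,b\omega_0)$ with $b>0$ and $\|\omega_0\|=1$. Let $\hat\omega$ be the direction of the slope vector of $\hat\beta$. Let $v=\Lambda''(\beta_0'\mathbf x)$ be the conditional variance of the response, and define

$$\Psi(r)=E\min\Big\{\frac{nvr^2}{p},\ \frac{r\min(v,\sqrt v)}{\varepsilon},\ \frac1\varepsilon\Big\}.\tag{7}$$

This is a one-dimensional normal integral that does not depend on $\omega_0$.

**Theorem 7.** *Consider logistic or Poisson regression with $3\le p\le m\le n$. There is an absolute constant $K$ such that the following holds for all $\alpha\in R$, $b>0$ and $0<r\le\min(1,b)/K$.*

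*(a) If $\Psi(r)\ge K$, then with probability at least $1-2e^{-p}$, under every $m$-contamination, the CP-estimators with $c=p/m$ satisfy*

$$\|\hat\omega-\omega_0\|\le2r/b,\qquad \|\hat\beta-\beta_0\|\le K(1+b)^2r.$$

*(b) If $\Psi(r)\le1/K$, then for every estimator $\tilde\omega$ with values in $R^{p-1}$, even one that knows $\alpha$ and $b$, there are an $\omega_0$ and an $m$-contamination for which*

$$P\{\|\tilde\omega-\omega_0\|\ge r/(2000b)\}>1/4.$$

Thus the error is governed by the value of $r$ at which $\Psi$ has order one. We give three examples, each restricted to the range of $r$ in the theorem.

### 7.1 Logistic regression

Here $\Psi(r)=\bar v\min(nr^2/p,r/\varepsilon)$, where $\bar v=Ev$. Therefore

$$r\asymp\sqrt{\frac p{n\bar v}}+\frac\varepsilon{\bar v},$$

with constants that do not depend on the imbalance of the classes or on the signal strength. For $\alpha=0$ and $b\ge1$, the optimal error of the direction has order $\sqrt{p/(nb)}+\varepsilon$.

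### 7.2 Sparse Poisson counts

Let $\alpha\le0$ and $b\le1$, and put $\xi=P(y\ne0)$. Both $Ev$ and $E\min(v,1)$ have order $\xi$, so

$$r\asymp\sqrt{\frac p{n\xi}}+\frac\varepsilon\xi.$$

The breakdown bounds of Bergesio and Yohai (2011) and Valdora and Yohai (2026) deteriorate as $\xi\to0$. Theorem 7 shows that no estimator avoids an effective contamination of order $\varepsilon/\xi$.

### 7.3 Large Poisson counts

Let $N=n/p\to\infty$, $\alpha=0$, $b^2=2\log N$ and $\varepsilon=N^{-a}$ with $0<a\le1$. Substituting $\omega_0'\mathbf x^*=sb$ in (7), Laplace's method gives

$$\frac{\log\Psi(N^{-\gamma})}{\log N}\to\max_{s\ge0}\{\min(1+2s-2\gamma,\ a+s-\gamma,\ a)-s^2\}.$$

Since $b=N^{o(1)}$, the optimal Euclidean error of the whole vector $\beta_0$ is $N^{-\gamma(a)+o(1)}$, where

$$\gamma(a)=\begin{cases}\sqrt a&\text{if }0<a\le1/4,\\ a+1/4&\text{if }1/4\le a\le5/8,\\ 1-a+\sqrt{2a-1}&\text{if }5/8\le a\le1.\end{cases}$$

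Take $a=3/4$. With at most $p$ outliers, the error $N^{-1+o(1)}$ is attainable. If instead $b$ and $\varepsilon$ are kept and the sample size tends to infinity, the first term in (7) disappears and the error is again $N^{-1+o(1)}$. With both sources of error present, the exponent is only $1/4+1/\sqrt2\approx0.957$. So the optimal error can exceed the sum of the sampling error and the asymptotic bias by a power of $n/p$.

## 8. CONCLUSIONS

For canonical GLMs with unrestricted natural parameter, the divergence $\mathcal J_c$ describes the joint effect of outliers and sampling error. CP-estimators control it with an absolute constant for every design.

The results have limitations. The constants are not optimized, and we give no efficient algorithm. Outside Section 7, the error is measured at the design points. Theorem 4 establishes optimality in every metric only when $p\le\log(1/\delta)\le m$, and only up to constant multiples of $m$ and $\log(1/\delta)$. At a fixed confidence level, our optimality statements are those of Theorems 5, 6(b) and 7.

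## 9. PROOFS

We use two standard tools.

**T1.** A class of functions with envelope $F$, whose subgraphs have VC dimension at most $k$, can be covered in any $L_2(Q)$ by $(C/\rho)^{Ck}$ balls of radius $\rho\|F\|_{L_2(Q)}$, for $0<\rho\le1$. For $n$ i.i.d. observations, the expected supremum of its absolute centered sums is at most $C(knEF^2)^{1/2}$. See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1).

**T2.** Let $Z$ be the supremum, over a separable class, of sums of independent centered variables bounded by 2, each sum having variance at most $r^2$. Then $Z\le2EZ+C(r\sqrt s+s)$ with probability at least $1-e^{-s}$. This is Talagrand's inequality; see Klein and Rio (2005).

### Proof of Lemma 1

Part (a) is immediate. The first inequality in (b) follows from $(e^{\ell/2}-1)^2=|e^\ell-1|\tanh(|\ell|/4)$. Since $|e^\ell-1|\le2|\ell|$ for $|\ell|\le1$, we also have

$$E_z\big[|e^\ell-1|;\,|\ell|>c\big]\le J_c/c,\qquad E_z\big[(e^\ell-1)^2;\,|\ell|\le c\big]\le2J_c.\tag{8}$$

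This gives the second inequality in (b).

For (c), the bound $|e^\ell-1|\ge\frac12\min(1,|\ell|)$ gives $E_z\zeta_c(\ell)\le2J_c$. Now use $\phi_c^2\le\zeta_c(\ell)$, the inequality $\zeta_c(s-t)\le4\zeta_c(s)+4\zeta_c(t)$, and the identity

$$\ell(y,w,z)-\ell(y^*,w,z)=w(y-y^*).\tag{9}$$

∎

### Proof of Theorem 1

The argument combines the dimension count that Rónyai, Babai and Ganapathy (2001) used for zero patterns of polynomials with a bound on nearly orthogonal vectors of the type of Welch (1974).

Let $U$ be a set of $N$ vectors $u$ such that $\|\kappa_u\|\le r$ and the $\kappa_u$ are $\rho r$-separated. Put

$$s=\lceil100/\rho^4\rceil,\qquad k=sp,\qquad\tau=k/(2r^2).$$

Form a random list $i_1,\dots,i_L$ in which the indices $1,\dots,n$ appear independent Poisson$(\tau)$ numbers of times. Let $a_i(u)=\arctan(u'\mathbf z_i)$, so that $|\sin a_i(u)|=\kappa(u'\mathbf z_i)$.

Let $\Phi_u$ be the tensor product of the unit vectors $(\cos a_{i_l}(u),\sin a_{i_l}(u))$, $1\le l\le L$. Its coordinates are indexed by the sets $S\subset\{1,\dots,L\}$, and

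$$\Phi_u(S)=\Big\{\prod_{l=1}^L\cos a_{i_l}(u)\Big\}\prod_{l\in S}u'\mathbf z_{i_l}.\tag{10}$$

*The vectors $\Phi_u$ are nearly orthogonal.* Since $|\sin(a-\bar a)|\ge\big||\sin a|-|\sin\bar a|\big|$, distinct $u,\bar u\in U$ satisfy

$$E\langle\Phi_u,\Phi_{\bar u}\rangle^2=\exp\Big\{-\tau\sum_i\sin^2\big(a_i(u)-a_i(\bar u)\big)\Big\}\le e^{-k\rho^2/2}.$$

*They have a large projection on a subspace of small dimension.* The numbers $\Phi_u(S)^2$ form a probability distribution under which $|S|$ has mean $\sum_l\sin^2a_{i_l}(u)$. The expectation of this mean is $\tau\|\kappa_u\|^2\le k/2$. By Markov's inequality,

$$E\sum_{|S|\le k}\Phi_u(S)^2\ge\tfrac12.$$

Set the coordinates with $|S|>k$ equal to zero. By (10), the resulting vector is a scalar multiple of a vector-valued polynomial in $u$ of degree at most $k$. It therefore lies in the span of the coefficients of that polynomial. This span does not depend on $u$ and has dimension at most $M=\binom{p+k}p$. If $\Pi$ is the orthogonal projection onto it, then $E\|\Pi\Phi_u\|^2\ge1/2$.

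*Conclusion.* Let $\Gamma=\sum_{u\in U}\Phi_u\Phi_u'$. By the Cauchy–Schwarz inequality,

$$\frac{N^2}4\le\{E\operatorname{tr}(\Pi\Gamma)\}^2\le M\,E\operatorname{tr}(\Gamma^2)\le M\big(N+N^2e^{-k\rho^2/2}\big).$$

We have $M\le\{e(1+s)\}^p$ and $k\rho^2/2\ge5p\sqrt s\ge\log(8M)$. Hence $N\le8M\le(816e/\rho^4)^p\le(7/\rho)^{4p}$. ∎

**Lemma 2.** *Let $e_i(w)=\min(a,b_i|w|)$ with $a>0$ and $b_i\ge0$. Let $0\le f_i\le e_i$, and suppose that every set $\{w:f_i(w)>s\}$ is a union of at most two intervals. For independent random signs $\sigma_i$,*

$$E\sup\Big\{\Big|\sum_i\sigma_if_i(u'\mathbf x_i)\Big|:\ \sum_ie_i(u'\mathbf x_i)^2\le r^2\Big\}\le Cr\sqrt p.$$

**Proof.** By scaling we may take $a=1$. Put $\mathbf z_i=b_i\mathbf x_i$ and $f_u=(f_i(u'\mathbf x_i))_i$. For the $u$ under consideration, $\|\kappa_u\|\le r$, and $f_u\le\sqrt2\kappa_u$ coordinatewise.

By Theorem 1, these $\kappa_u$ are covered by at most $(7/\rho)^{4p}$ balls of radius $\rho r$ with centers $\kappa_{u_0}$ in the same set. Fix a ball and put $F=\sqrt2\kappa_{u_0}$. If $\kappa_u$ belongs to it, then

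$$\|f_u-\min(f_u,F)\|\le\sqrt2\rho r.$$

The class $\{\min(f_u,F)\}$ has envelope $F$, with $\|F\|\le\sqrt2r$. The trace of one of its subgraphs on $q\ge p$ points is determined by the signs of at most $4q$ affine functions of $u$. There are at most $(Cq/p)^p$ such sign patterns, so the VC dimension is at most $Cp$.

By T1, the vectors $f_u$ are therefore covered by $(C/\rho)^{Cp}$ balls of radius $3\rho r$. They have norm at most $r$ and include zero. Dudley's entropy integral gives the result. ∎

### Proof of Theorem 2

Write $\ell_i(y,w)=\ell(y,w,\beta_0'\mathbf x_i)$, and define $\phi_i(y,w)$ from $\phi_c$ in the same way. Put

$$Z(u)=\sum_i\{\phi_i(y_i,u'\mathbf x_i)-E\phi_i(y_i,u'\mathbf x_i)\},\qquad V(u)=\sum_iE\phi_i(y_i,u'\mathbf x_i)^2,$$

and let $Z_r=\sup\{Z(u):V(u)\le r^2\}$.

*Step 1: the mean of $Z_r$.* Let $y_i^*$ be independent copies of the $y_i$, and put

$$g_i(w)=\phi_i(y_i,w)-\phi_i(y_i^*,w),\qquad e_i(w)=\min(2c,|y_i-y_i^*|\,|w|).$$

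By (9), $|g_i|\le e_i$. This is where the canonical link is used: the function $\Lambda$ cancels, and a truncated linear function of $w$ remains. Also $e_i(w)\le2|\phi_i(y_i,w)|+2|\phi_i(y_i^*,w)|$, so that

$$\sum_iEe_i(u'\mathbf x_i)^2\le16V(u).$$

The positive part of $g_i(w)$ is the length of $[\ell_i(y_i^*,w),\ell_i(y_i,w)]\cap[-c,c]$. Hence, for $0\le s<2c$,

$$\{w:g_i(w)>s\}=\{w(y_i-y_i^*)>s\}\cap\{\ell_i(y_i,w)>s-c\}\cap\{\ell_i(y_i^*,w)<c-s\}.$$

Since $\ell_i$ is concave in $w$, this is a union of at most two intervals. The same holds for the negative part of $g_i$. Conditionally on the responses, Lemma 2 thus applies to both parts. It also applies to $e_i^2/2$, which is at most $e_i$.

Let $S^2=\sup\{\sum_ie_i(u'\mathbf x_i)^2:V(u)\le r^2\}$. Symmetrization and Lemma 2 give

$$EZ_r\le C\sqrt p\,ES,\qquad ES^2\le16r^2+C\sqrt p\,ES.$$

The second inequality implies $ES\le4r+C\sqrt p$. Therefore $EZ_r\le C(r\sqrt p+p)$.

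*Step 2: a uniform bound.* For $k=0,1,\dots$ apply T2 with $r^2=2^kD$ and $s=\log(1/\delta)+k+1$. With probability at least $1-\delta$, for all $k$,

$$Z_{\sqrt{2^kD}}\le C\{2^{k/2}\sqrt{k+1}+k+1\}D\le(2^k/64+C)D.$$

For a given $u$, use the smallest $k$ with $V(u)\le2^kD$. This yields

$$Z(u)\le V(u)/32+CD\quad\text{for all }u.\tag{11}$$

*Step 3: the drift.* Fix $u$. Let $F_i=F_{\beta_0'\mathbf x_i}$ and $h_i=h(G_i,F_i)$, and let $J_i$ be the $i$th term of $\mathcal J=\mathcal J_c(\beta_0,\beta_0+u)$. By Lemma 1(c) and $|\phi_i|\le1$,

$$E_{G_i}\phi_i^2\le2E_{F_i}\phi_i^2+2h_i^2\le4J_i+2h_i^2.$$

By the Cauchy–Schwarz inequality,

$$|E_{G_i}\phi_i-E_{F_i}\phi_i|\le h_i(12J_i+4h_i^2)^{1/2}\le J_i/8+26h_i^2.$$

On the uncontaminated sample,

$$T_c(\beta_0,u)=Z(u)+\sum_i(E_{G_i}\phi_i-E_{F_i}\phi_i)-\mathcal J/2.$$

Replacing $m$ observations changes $T_c$ by at most $4cm$. On the event (11), the observed statistic therefore satisfies

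$$T_c(\beta_0,u)\le-\tfrac14\mathcal J_c(\beta_0,\beta_0+u)+C_0(D+cm+H)\quad\text{for all }u.$$

This gives the first inequality in (4). The second follows because (3) gives $A_c(\beta)\ge-T_c(\beta_0,\beta-\beta_0)$. Finally, (5) follows from $A_c(\hat\beta)\le A_c(\beta_0)+1$. ∎

### Proof of Theorem 3

Let $\ell_i$ be the log-likelihood ratio of $\beta_1$ to $\beta_0$ for the $i$th response, and let $J_i$ be the $i$th term of $\mathcal J_c$. Put $q_i=e^{\ell_i}$ if $|\ell_i|\le c$, and $q_i=1$ otherwise. With expectations taken under $\beta_0$, let $Q_i$ have density $q_i/Eq_i$ with respect to $F_{\beta_0'\mathbf x_i}$.

By (8), $E|q_i-e^{\ell_i}|\le J_i/c$, and hence $|Eq_i-1|\le J_i/c$. Also $Eq_i\ge1/e$. Consequently,

$$\tfrac12\|Q_i-F_{\beta_1'\mathbf x_i}\|_1\le J_i/c,\qquad E(q_i/Eq_i)^2\le1+e^2E(q_i-1)^2\le1+15J_i.$$

Under $\beta_1$, couple each response maximally with a variable of distribution $Q_i$, independently over $i$. The expected number of disagreements is at most $a/c\le m/4$. Consider the contamination that substitutes the coupled responses when there are at most $m$ disagreements, and otherwise does nothing. It makes the substitution with probability at least $3/4$.

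The hypothesis now gives $Q(E)\ge1/2$ for $Q=\prod_iQ_i$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le Q(E)^2\le P_{\beta_0}(E)\prod_i(1+15J_i)\le P_{\beta_0}(E)\,e^{15a}.$$

For random regressors, define $Q_i$ conditionally on $\mathbf x_i$ and apply the same argument to the pairs $(y_i,\mathbf x_i)$. ∎

### Proof of Theorem 4

Take $K=960C_0$, $\bar D=KD$ and $\bar m=K\max(m,D)$, so that $c\bar m=\bar D$. By (6), $\hat\beta$ belongs with probability at least $1-\delta$ to the nonrandom set

$$\{\beta_1:\mathcal J_c(\beta_0,\beta_1)\le\bar D/40\}.$$

Fix $\beta_1$ in this set and $r<d(\beta_0,\beta_1)/2$. Suppose that an estimator has $d(\tilde\beta,\beta_1)\le r$ with probability at least $1-e^{-\bar D}$ under $\beta_1$, for every $\bar m$-contamination. By Theorem 3, this event has probability at least $e^{-3\bar D/8}/4>e^{-\bar D}$ under $\beta_0$. On this event $d(\tilde\beta,\beta_0)>r$. Hence $R_d(\beta_0;\bar m,e^{-\bar D})\ge d(\beta_0,\beta_1)/2$.

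The last assertion follows from the monotonicity of $R_d$ in $m$ and $\delta$. ∎

### Proof of Theorem 5

Let $g$ be a standard normal vector in the $p$-dimensional space $\{(\beta'\mathbf x_i)_i:\beta\in R^p\}$. Its coordinates have variances $s_i\le1$ with $\sum s_i=p$. The inequality of Šidák (1967) gives

$$P(\max_i|g_i|\le2)\ge\prod_iP(|g_i|\le2)\ge\prod_i(1-s_i/4)\ge e^{-p/2}.$$

Since $P(\|g\|^2>9p)\le e^{-2p}$, the set $\{\max|g_i|\le2,\ \|g\|^2\le9p\}$ has probability at least $e^{-p}$. A ball of radius $e^{-5}\sqrt p$ has probability at most $e^{-4p}$. So this set contains at least $e^{3p}$ points that are $e^{-5}\sqrt p$ apart. Multiply these points by $a\le1/2$, and let $\beta_1,\beta_2,\dots$ be the corresponding parameters.

There is a constant $L$, depending only on the family, such that for $|t|,|\bar t|\le1$,

$$E_0(dF_t/dF_0)^2\le e^{Lt^2},\qquad h^2(F_t,F_{\bar t})\ge(t-\bar t)^2/L.$$

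Choose $a$ with $9La^2\le1$. Then an event of probability at least $3/4$ under $\beta_j$ has probability at least $e^{-p}/2$ under $\beta=0$.

The square root of the summed squared Hellinger distance satisfies the triangle inequality. Therefore the events that the error from $\beta_j$ is less than $a^2e^{-10}p/(4L)$ are disjoint. Since $e^{3p}>2e^p$, they cannot all have probability at least $3/4$ under their own parameters. ∎

### Proof of Theorem 6

(a) Apply (4) to every $c_j$, with $\delta/(j+2)^2$ in place of $\delta$. Let $k$ be the smallest index with $c_km\le D_k$. Then $\beta_0\in\mathcal C_j$ for all $j\ge k$. Hence $\hat\beta^A\in\mathcal C_k$, and (4) gives $\mathcal J_{c_k}(\beta_0,\hat\beta^A)\le16C_0D_k$. By Lemma 1(a),

$$\mathcal J_c(\beta_0,\hat\beta^A)\le16C_0\max(D_k,\,cD_k/c_k).$$

If $k=0$, this is the assertion. Otherwise $2^{k-1}D_{k-1}<m$ and $D_k\le2D_{k-1}$. These imply $D_k/c_k\le4m$ and $k\le1+\log_2m$, which prove the assertion.

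(b) For the normal family, $\zeta_c(w)/C\le J_c(z,z+w)\le2\zeta_c(w)$. For $|u|\ge c$, split the sum over $i$ at $i_0=(|u|/c)^{3/2}$ to obtain

$$c^2\min(i_0,n)/C\le\mathcal J_c(\beta,\beta+u)\le14\sqrt c\,|u|^{3/2}.\tag{12}$$

Put $r_m=K_1(Bm)^{1/3}$, with $K_1\ge1$ large in terms of $L$. Suppose that $B\le m\le\sqrt n/K_1$. The hypothesis with $c=B/m$ and the left side of (12) show that $|\tilde\beta-\beta_0|<r_m$ with probability at least $3/4$ under every $m$-contamination.

Now take $\bar c=K_2B/m$, where $m\ge K_2B$. If $K_2$ is large in terms of $K_1$, the right side of (12) gives

$$\mathcal J_{\bar c}(0,2r_m)\le14\sqrt{K_2}(2K_1)^{3/2}B\le K_2B/4=\bar cm/4.$$

By Theorem 3, the event $r_m<\tilde\beta<3r_m$ has probability at least $e^{-4K_2B}/4$ for uncontaminated data with $\beta=0$. These events are disjoint as $m$ runs over the powers of 27. So the interval $[K_2B,\sqrt n/K_1]$ contains at most $4e^{4K_2B}$ such powers.

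If $B\le\log n$ and $n$ is large, it contains at least $(\log n)/10$ of them, and the claim follows. If $B>\log n$ there is nothing to prove. ∎

### Proof of Theorem 7

Let $c=p/m$ and

$$j(v,r)=\min\{vr^2,\ cr\min(v,\sqrt v),\ c\},$$

so that $nEj(v,r)=p\Psi(r)$.

*Bounds for the divergence.* For $v=\Lambda''(z)$ and $r\le1$ we claim that

$$C^{-1}j(v,r)\,I(|w|\ge r)\le J_c(z,z+w)\le2e^{|w|}j(v,|w|).\tag{13}$$

In both families,

$$P\{|y-y^*|\ge\max(1,\sqrt v)\}\ge\min(1,v)/C.$$

This is direct for bounded $v$ and follows from the central limit theorem for large $v$. Lemma 1(c) then gives the left side of (13).

For the right side, let $\Delta=|\Lambda'(z+w)-\Lambda'(z)|$. Since $|\Lambda'''|\le\Lambda''$, we have $\Delta\le e^{|w|}v|w|$. The symmetrized Kullback–Leibler divergence equals $|w|\Delta$, so

$$J_c\le\min\{|w|\Delta,\ c\|F_z-F_{z+w}\|_1\},\qquad \|F_z-F_{z+w}\|_1\le\min\{2,\sqrt{|w|\Delta},2\Delta\}.$$

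The second bound uses Pinsker's inequality and a monotone coupling of the integer-valued responses. This proves (13).

*The weighted design.* Write $\mathbf x=(1,x_1,\mathbf x_\perp)$ with $x_1=\omega_0'\mathbf x^*$, and similarly $u=(u_0,u_1,u_\perp)$. Let $\mu$ be the probability distribution obtained by weighting the law of $\mathbf x$ by $j(v,r)$. Under $\mu$, $\mathbf x_\perp$ is standard normal and independent of $x_1$.

As a function of $x_1$, $\log j(v,r)$ is concave and $b$-Lipschitz. Hence the density $q$ of $x_1$ under $\mu$ has its mode $s_0$ in $[-b,b]$, and

$$q(s_0+s)\ge q(s_0)e^{-2b|s|-s^2/2}.$$

Integration gives $q\le C(1+b)$. Moreover, $q(s_0+s)e^{s^2/2}$ is nonincreasing as $s$ moves away from zero in either direction. So $|x_1|$ is stochastically smaller than $b+|g|$, with $g$ standard normal.

*(a)* The functions $j(v,r)I(|u'\mathbf x|\ge r)$ have envelope $j(v,r)\le1$, and their subgraphs have VC dimension at most $Cp$. By T1 and T2, with probability at least $1-e^{-p}$, all their sample sums are within $Cp\{\sqrt{\Psi(r)}+1\}$ of their expectations. On this event, (13) shows that every $u$ with $\mu(|u'\mathbf x|\ge r)\ge1/4$ satisfies

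$$\mathcal J_c(\beta_0,\beta_0+u)\ge C^{-1}p\{\Psi(r)/4-C\sqrt{\Psi(r)}-C\}.$$

Theorem 2, applied conditionally on the design with $\delta=e^{-p}$, gives $\mathcal J_c(\beta_0,\hat\beta)\le36C_0p$. If $K$ is large, $u=\hat\beta-\beta_0$ must therefore satisfy

$$\mu(|u'\mathbf x|<r)>3/4.\tag{14}$$

Conditioning on $x_1$ in (14), and using $P(|g|<1)<3/4$, we get $\|u_\perp\|<r$. Conditioning on $\mathbf x_\perp$, we get $|u_1|\le C(1+b)r$, which is at most $b/2$ for large $K$. These bounds give $\|\hat\omega-\omega_0\|\le2r/b$.

Finally, the event in (14) meets the event $\{|x_1|\le b+2,\ |u_\perp'\mathbf x_\perp|\le2r\}$. Hence $|u_0|\le C(1+b)^2r$, which completes (a).

*(b)* The unit ball orthogonal to $\omega_0$ contains at least $1000^{p-2}\ge10^p$ points $e_k$ that are $1/1000$ apart. Put

$$\omega_k=(1-r^2\|e_k\|^2/b^2)^{1/2}\omega_0+(r/b)e_k,\qquad\beta_k=(\alpha,b\omega_k).$$

Then $|(\beta_k-\beta_0)'\mathbf x|\le rW$, where $W=|e_k'\mathbf x^*|+(r/b)|x_1|$. Under $\mu$, $W$ is stochastically smaller than $1+|g|+|g^*|$, with $g$ and $g^*$ independent standard normal variables.

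Since $j(v,rW)\le(1+W^2)j(v,r)$, the right side of (13) gives

$$E\mathcal J_c(\beta_0,\beta_k)\le2p\Psi(r)\,E_\mu\{e^W(1+W^2)\}\le Cp/K\le p/15$$

for large $K$. Note that $p/15\le cm/4$.

The events $\|\tilde\omega-\omega_k\|<r/(2000b)$ are disjoint. If (b) were false, Theorem 3 would give each of them probability at least $e^{-p}/4$ under $\beta_0$. This is impossible, since $10^p>4e^p$. ∎
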